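\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Agnostic PAC Learning with One Hypothesis or Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic PAC learner receives $n$ labeled samples and must compete with the best member of a hypothesis set $\cH$ of VC-dimension $d$. Let $\tau$ be the error of that member. Hanneke, Larsen and Zhivotovskiy showed that Empirical Risk Minimization (ERM) can lose a factor $\sqrt{\ln(1/\tau)}$ in its excess error. Their main theorem is that an improper learner avoids this loss, up to an additive term $\ln^5(n/d)(d+\ln(1/\delta))/n$. Their proof trains pairs of classifiers recursively. Later proofs, which also optimize the additive term, combine a leave-one-out bound, two martingale arguments and a rounding step.

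We give a proof that consists of one identity for the majority of three classifiers and a standard chaining argument. It shows that either some majority of three members of $\cH$ has error noticeably below $\tau$, or plain ERM already achieves the desired bound. The learner therefore just compares two empirical risk minimizers on a single sample. The proof also lowers the exponent $5$ to $3/2$.
\end{abstract}

\section{Introduction}
In the PAC model of Valiant~\cite{valiant} and Vapnik and Chervonenkis~\cite{vc74}, a learner sees a training set $\bS\sim\cD^n$, where $\cD$ is an unknown distribution over $\cX\times\{-1,1\}$. It outputs a classifier $h_\bS:\cX\to\{-1,1\}$, which is judged by its error $\er_\cD(h_\bS):=\Pr_\cD[h_\bS(\bx)\ne\by]$. The benchmark is a hypothesis set $\cH$ of VC-dimension $d$. We write $h^\star_\cD$ for a member of $\cH$ with least error, and $\tau:=\er_\cD(h^\star_\cD)$. The symbols $\Pr_\bS$ and $\er_\bS$ refer to the uniform distribution on the training set. Empirical Risk Minimization (ERM) returns any $h^\star_\bS\in\cH$ that minimizes $\er_\bS$. A learner is \emph{proper} if, like ERM, it always returns a member of $\cH$.

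We make the customary assumptions that $h^\star_\cD$ exists and that all events are measurable. We take $n\ge d\ge1$, since there is nothing to prove otherwise. We write $\ln(en/d)$ for the factor usually abbreviated $\ln(n/d)$, so that the bounds also make sense for $n$ close to $d$.

\paragraph{Realizable setting.}
When $\tau=0$, the best error achievable with probability $1-\delta$ is $\Theta((d+\ln(1/\delta))/n)$. Hanneke~\cite{hanneke} proved the upper bound, following work of Simon~\cite{simon}. Proper learners must in general pay an extra factor $\ln(en/d)$ on $d$, see~\cite{helly}. Other optimal learners include bagging~\cite{larsen}, a vote among one-inclusion graph predictors~\cite{acsz}, and a vote among three independently trained ERMs~\cite{maj3,rz}.

\paragraph{Agnostic setting.}
For general $\tau$, the results of Li, Long and Srinivasan~\cite{lls} imply that, with probability $1-\delta$,
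\[
\er_\cD(h^\star_\bS)\le\tau+O\left(\sqrt{\frac{\tau(d\ln(1/\tau)+\ln(1/\delta))}{n}}+\frac{d\ln(en/d)+\ln(1/\delta)}{n}\right).
\]
The lower bound for arbitrary learners~\cite[Chapter 14]{dgl} is
\begin{equation}\label{eq:minimax}
\tau+\Omega\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).
\end{equation}
Hanneke, Larsen and Zhivotovskiy~\cite{hlz} explained the gap of $\sqrt{\ln(1/\tau)}$ between the leading terms. They first showed that no proper learner can close it.

\begin{theorem}[{\cite[Theorem 2]{hlz}}]\label{thm:lower}
Let $C$ be a sufficiently large constant and suppose $Cd\ln(en/d)/n\le\tau\le1/C$. Some hypothesis set of VC-dimension $d$ has the following property. Every proper learner admits a distribution $\cD$ with $\er_\cD(h^\star_\cD)=\tau$ under which, with probability at least $1/16$, its output has error $\tau+\Omega(\sqrt{\tau d\ln(1/\tau)/n})$.
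\end{theorem}

Their main theorem is that an improper learner can.

\begin{theorem}[{\cite[Theorem 3]{hlz}}]\label{thm:hlz}
For every $\cH$ of VC-dimension $d$, there is a learner such that for all $n$, $\cD$ and $0<\delta<1$, its output on input $\bS\sim\cD^n$ and $\delta$ satisfies, with probability at least $1-\delta$,
\[
\er_\cD(h_\bS)\le\tau+O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{\ln^5(en/d)(d+\ln(1/\delta))}{n}\right).
\]
\end{theorem}

The learner of~\cite{hlz} repeatedly finds two near-optimal hypotheses that often disagree, and then conditions on their agreement. Its analysis follows the resulting conditional distributions through $O(\ln(1/\tau)\ln\ln(1/\tau))$ rounds. Asilis, H{\o}gsgaard and Velegkas~\cite{ahv} removed the logarithms from the additive term, at the price of a constant larger than one in front of $\tau$. Mathiasen, Qian and Zhivotovskiy~\cite{mqz} then matched~\eqref{eq:minimax} for all $\tau$, using an edge isoperimetric inequality to orient the Boolean cube.

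The simplest earlier proof of Theorem~\ref{thm:hlz} that we know is due to Hanneke and Shaeiri~\cite{hs}, and it also matches~\eqref{eq:minimax}. It has three stages. The first is a leave-one-out inequality for the average of ERMs over all subsamples. This rests on the sharp Rademacher bound for VC classes, which is proved by packing and chaining. The second stage averages over prefixes of the sample and obtains high probability from a forward and a reverse martingale, following~\cite{acsz,mqz}. The third rounds the real-valued average to a classifier by learning a threshold on held-out data, using a lemma of~\cite{mqz}.

\paragraph{Our Contributions.}
We show that packing and chaining, together with one pointwise identity, already suffice for Theorem~\ref{thm:hlz}. Let $\Maj(h_0,h_1,h_2)$ be the pointwise majority of three classifiers, and let
\[
\Maj(\cH):=\{\Maj(h_0,h_1,h_2):h_0,h_1,h_2\in\cH\}\supseteq\cH .
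\]
Our learner, \textsc{OneOrThree}, runs ERM over $\cH$ and over $\Maj(\cH)$. It keeps the first answer unless the second has a clearly smaller training error.

\begin{theorem}\label{thm:main}
For every $\cH$ of VC-dimension $d$ and all $n$, $\cD$ and $0<\delta<1$, the output of \textsc{OneOrThree} on $\bS\sim\cD^n$ satisfies, with probability at least $1-\delta$,
\[
\er_\cD(h_\bS)\le\tau+O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{d\ln^{3/2}(en/d)+\ln(1/\delta)}{n}\right).
\]
The constant in the $O(\cdot)$ is universal.
\end{theorem}

Theorem~\ref{thm:main} implies Theorem~\ref{thm:hlz} for every value of the parameters. Its proof needs no recursion, sample splitting, leave-one-out bound, martingale or rounding. From the literature we take only the relative deviation inequality of Vapnik and Chervonenkis, Sauer's lemma and Haussler's packing bound. The chaining is written out in full.

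The bound matches~\eqref{eq:minimax} whenever $\tau\ge d\ln^3(en/d)/n$. For smaller $\tau$, the bounds of~\cite{mqz,hs} can be stronger than both Theorem~\ref{thm:hlz} and Theorem~\ref{thm:main}, and we do not reprove them. To cover both results of~\cite{hlz}, we also include a short proof of Theorem~\ref{thm:lower}.

\subsection{Proof Overview}

\paragraph{New algorithm.}
The factor $\sqrt{\ln(1/\tau)}$ comes from a covering number. Near-optimal hypotheses disagree with each other with probability $O(\tau)$, but these disagreements may lie anywhere in $\cX$. Covering them to within distance $r\tau$ may thus take about $(1/(r\tau))^d$ hypotheses. If all disagreements lay in one fixed event of probability $\tau$, about $(1/r)^d$ would do, and chaining would give the optimal $\sqrt{\tau d/n}$.

A natural event of probability $\tau$ is that $h^\star_\cD$ errs. Take two near-optimal hypotheses $h_1,h_2$ and let $h^\star_\cD$ break their ties. Where they disagree, $h_1$ and $h_2$ are on average wrong exactly half of the time. If $h^\star_\cD$ is wrong there much less than half of the time, then $\Maj(h^\star_\cD,h_1,h_2)$ has error noticeably below $\tau$. ERM over $\Maj(\cH)$ can then afford its logarithmic loss and still end up with error at most $\tau$. If this happens for no pair, then about half or more of every disagreement lies in the event that $h^\star_\cD$ errs. This gives the smaller covering number, and ERM over $\cH$ succeeds.

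Several ingredients have precedents. A win-win analysis of the near-optimal hypotheses, driven by the fact that exactly one of two disagreeing classifiers errs, is the idea of~\cite{hlz}. There, the favorable case for ERM is that the near-optimal hypotheses have small \emph{diameter}, and forcing progress towards it takes many rounds. We ask only for small \emph{covering numbers}, which takes one step. Enlarging a class by combinations of a few members is a familiar device in aggregation~\cite{audibert,mendelson} and in classification with abstention~\cite{bz}. Majorities of three appear in~\cite{simon,maj3,rz}, where the three voters are trained on separate samples rather than optimized jointly. Chaining for VC classes goes back to Dudley~\cite{dudley}.

\paragraph{Lower bound for proper learners.}
We use a product version of the instance in~\cite{hlz}. All labels are $1$, yet every hypothesis predicts $-1$ on $d$ points, so a proper learner has to locate $d$ slightly lighter points among about $d/\tau$. We replace the balls-and-bins analysis of~\cite{hlz} by the standard Fano method. See~\cite{mn,rr} for arguments of this type on similar classes.

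\section{Near-Optimal Agnostic PAC Learner}
This section proves Theorem~\ref{thm:main}. We begin with the classical results that we use.

\begin{theorem}[Relative deviations~\cite{vc74}, see {\cite[Theorem 5.1]{bbl}}]\label{thm:vc}
Let $\cF$ be a fixed family of events that induces at most $M$ distinct subsets on any $2n$ points, and let $\eta=2\sqrt{\ln(8M/\delta)/n}$. With probability at least $1-\delta$ over $\bS\sim\cD^n$, every $A\in\cF$ satisfies
\begin{equation}\label{eq:accurate}
\Big|\sqrt{\Pr\nolimits_\cD[A]}-\sqrt{\Pr\nolimits_\bS[A]}\Big|\le\eta .
\end{equation}
\end{theorem}

The usual form of the conclusion is $|a-b|\le\eta\sqrt{\max\{a,b\}}$, where $a,b$ are the two probabilities. Dividing by $\sqrt a+\sqrt b$ gives~\eqref{eq:accurate}. We call an event \emph{$\eta$-accurate} if it satisfies~\eqref{eq:accurate}.

\begin{theorem}[Sauer~\cite{sauer}, Haussler~\cite{haussler}]\label{thm:count}
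Let $\cH$ have VC-dimension $d$, where $1\le d\le n$.
\begin{enumerate}
\item[(a)] $\cH$ induces at most $(2en/d)^d$ labelings of any $2n$ points.
\item[(b)] Let $0<r\le1$ and fix any distribution on $\cX$. A subset of $\cH$ whose members pairwise disagree with probability more than $r$ has size at most $e(d+1)(2e/r)^d\le(30/r)^d$.
\end{enumerate}
\end{theorem}

\subsection{The algorithm}
Define
\[
\alpha:=2\sqrt{\frac{3d\ln(2en/d)+\ln(24/\delta)}{n}},\qquad
\beta:=\sqrt{\frac{d+\ln(1/\delta)}{n}},\qquad
\Delta:=8\alpha\sqrt\tau+4\alpha^2 .
\]
Here $\beta\sqrt\tau$ is the excess error we aim for, and $\Delta$ is the cruder accuracy that Theorem~\ref{thm:vc} provides directly. Note that $\beta\le\alpha\le\sqrt\Delta/2$. Of these quantities, Algorithm~\ref{alg:main} uses only $\alpha$. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Training set $S$ of size $n$, hypothesis set $\cH$ of VC-dimension $d$, failure probability $\delta$.}
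\KwResult{A classifier in $\Maj(\cH)$.}
Let $h^\star_S$ minimize $\er_S$ over $\cH$.\;
Let $g^\star_S$ minimize $\er_S$ over $\Maj(\cH)$.\;
\Return{$g^\star_S$ if $\sqrt{\er_S(g^\star_S)}\le\sqrt{\er_S(h^\star_S)}-2\alpha$, and $h^\star_S$ otherwise.}
\caption{\textsc{OneOrThree}$(S,\cH,d,\delta)$}\label{alg:main}
\end{algorithm}

\paragraph{Analysis.}
Let $\bar\cH:=\{h\in\cH:\er_\cD(h)\le\tau+\Delta\}$ be the set of near-optimal hypotheses, and let $Z(h):=\er_\cD(h)-\er_\bS(h)$. The analysis turns on the condition
\begin{equation}\label{eq:nohelp}
\er_\cD(g)\ge\tau-\Delta\qquad\text{for all }g\in\Maj(\cH),
\end{equation}
which says that majorities do not help. Neither $\bar\cH$ nor~\eqref{eq:nohelp} depends on the sample.

\begin{lemma}\label{lem:erm}
If~\eqref{eq:nohelp} holds, then with probability at least $1-2\delta/3$, every $h\in\bar\cH$ satisfies
\[
|Z(h)-Z(h^\star_\cD)|=O(\beta\sqrt\tau+\alpha\sqrt\Delta).
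\]
\end{lemma}

We first deduce the theorem, and prove the lemma in Section~\ref{sec:erm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:count}(a), $\Maj(\cH)$ induces at most $(2en/d)^{3d}$ labelings of $2n$ points. So by Theorem~\ref{thm:vc}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:crude}
\big|\sqrt{\er_\cD(g)}-\sqrt{\er_\bS(g)}\big|\le\alpha\qquad\text{for all }g\in\Maj(\cH).
\end{equation}
Assume~\eqref{eq:crude}. If $\cD$ satisfies~\eqref{eq:nohelp}, assume the conclusion of Lemma~\ref{lem:erm} too. Together these fail with probability at most $\delta$. By~\eqref{eq:crude} and the optimality of $h^\star_\cD$ and $h^\star_\bS$,
\[
\sqrt\tau-\alpha\le\sqrt{\er_\cD(h^\star_\bS)}-\alpha\le\sqrt{\er_\bS(h^\star_\bS)}\le\sqrt{\er_\bS(h^\star_\cD)}\le\sqrt\tau+\alpha .
\]
In particular $\er_\cD(h^\star_\bS)\le(\sqrt\tau+2\alpha)^2\le\tau+\Delta$, so $h^\star_\bS\in\bar\cH$.

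Suppose the algorithm returns $g^\star_\bS$. Then there is no excess error, because
\[
\sqrt{\er_\cD(g^\star_\bS)}\le\sqrt{\er_\bS(g^\star_\bS)}+\alpha\le\sqrt{\er_\bS(h^\star_\bS)}-\alpha\le\sqrt\tau .
\]

Suppose it returns $h^\star_\bS$. Then every $g\in\Maj(\cH)$ has
\[
\sqrt{\er_\cD(g)}\ge\sqrt{\er_\bS(g^\star_\bS)}-\alpha\ge\sqrt{\er_\bS(h^\star_\bS)}-3\alpha\ge\sqrt\tau-4\alpha .
\]
This gives $\er_\cD(g)\ge\tau-8\alpha\sqrt\tau$, by squaring if $\sqrt\tau\ge4\alpha$ and trivially otherwise. Hence~\eqref{eq:nohelp} holds and the conclusion of Lemma~\ref{lem:erm} is available. Since $\er_\bS(h^\star_\bS)\le\er_\bS(h^\star_\cD)$,
\[
\er_\cD(h^\star_\bS)-\tau\le Z(h^\star_\bS)-Z(h^\star_\cD)=O\big(\beta\sqrt\tau+\alpha^{3/2}\tau^{1/4}+\alpha^2\big)=O\big(\beta\sqrt\tau+\alpha^3/\beta\big).
\]
The last step holds because $\alpha^{3/2}\tau^{1/4}$ is the geometric mean of $\beta\sqrt\tau$ and $\alpha^3/\beta$, and $\beta\le\alpha$. Finally,
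\[
\frac{\alpha^3}{\beta}=O\left(\frac{(d\ln(en/d))^{3/2}+\ln^{3/2}(1/\delta)}{n\sqrt{d+\ln(1/\delta)}}\right)=O\left(\frac{d\ln^{3/2}(en/d)+\ln(1/\delta)}{n}\right).\qedhere
\]
\end{proof}

\subsection{Tighter ERM when majorities do not help (proof of Lemma~\ref{lem:erm})}\label{sec:erm}
We compare the full disagreement of two hypotheses with the part of it on which $h^\star_\cD$ errs:
\[
\dis(h_1,h_2):=\Pr_\cD[h_1(\bx)\ne h_2(\bx)],\qquad
\rho(h_1,h_2):=\Pr_\cD[h_1(\bx)\ne h_2(\bx)\wedge h^\star_\cD(\bx)\ne\by]\le\tau .
\]
The following observation is the heart of the proof.

\begin{observation}\label{obs:key}
If~\eqref{eq:nohelp} holds, then $\dis(h_1,h_2)\le2\rho(h_1,h_2)+4\Delta$ for all $h_1,h_2\in\bar\cH$.
\end{observation}

\begin{proof}
Let $g=\Maj(h^\star_\cD,h_1,h_2)$. At every $(x,y)$, omitting the argument $x$, we have
\[
\one[h_1\ne h_2]=2\cdot\one[h_1\ne h_2\wedge h^\star_\cD\ne y]+\one[h_1\ne y]+\one[h_2\ne y]-2\cdot\one[g\ne y].
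\]
Indeed, if $h_1=h_2$, then $g$ equals both and each side is $0$. If $h_1\ne h_2$, then exactly one of them errs and $g=h^\star_\cD$, so each side is $1$. Now take expectations and use $\er_\cD(h_1),\er_\cD(h_2)\le\tau+\Delta$ and $\er_\cD(g)\ge\tau-\Delta$.
\end{proof}

What remains is ordinary chaining, with the nets chosen according to $\rho$.

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
\emph{Nets.} Let $J\ge0$ be the least integer with $4^{-J}\tau\le\Delta$, so that
\begin{equation}\label{eq:scale}
4\beta^2\le\Delta<4^{1-j}\tau\qquad\text{for }1\le j\le J.
\end{equation}
Put $\cN_0=\{h^\star_\cD\}$. For $1\le j\le J$, let $\cN_j$ be a maximal subset of $\bar\cH$ whose pairwise $\rho$-distances exceed $4^{-j}\tau$. These sets do not depend on $\bS$. Theorem~\ref{thm:count}(b), applied to the distribution of $\bx$ conditioned on $h^\star_\cD(\bx)\ne\by$, gives
\[
|\cN_j|\le(30\cdot4^j)^d,
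\]
with no dependence on $\tau$. (The conditioning is valid, as $J\ge1$ implies $\tau>0$.)

For each $0\le j\le J$, every member of $\bar\cH$ is within $\rho$-distance $4^{-j}\tau$ of $\cN_j$. Given $h\in\bar\cH$, let $h_J$ be a $\rho$-closest member of $\cN_J$ to $h$. For $j=J,\dots,1$, let $h_{j-1}$ be a $\rho$-closest member of $\cN_{j-1}$ to $h_j$. Then $h_0=h^\star_\cD$, and Observation~\ref{obs:key} and~\eqref{eq:scale} give
\begin{equation}\label{eq:lengths}
\dis(h,h_J)\le6\Delta,\qquad\dis(h_j,h_{j-1})\le6\cdot4^{1-j}\tau\quad\text{for }1\le j\le J.
\end{equation}

\emph{Links.} For $f,f'\in\cH$, let $A_{f,f'}$ be the event that $f$ errs and $f'$ does not. It has probability at most $\dis(f,f')$ under $\cD$. Under both $\cD$ and $\bS$ we have $\er(f)-\er(f')=\Pr[A_{f,f'}]-\Pr[A_{f',f}]$. Also, an $\eta$-accurate event $A$ has $|\Pr_\cD[A]-\Pr_\bS[A]|\le2\eta\sqrt{\Pr_\cD[A]}+\eta^2$. So whenever $A_{f,f'}$ and $A_{f',f}$ are $\eta$-accurate,
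\begin{equation}\label{eq:link}
|Z(f)-Z(f')|\le4\eta\sqrt{\dis(f,f')}+2\eta^2 .
\end{equation}
We apply Theorem~\ref{thm:vc} to the following families, with total failure probability at most $2\delta/3$.
\begin{itemize}
\item All $A_{f,f'}$ with $f,f'\in\cH$, with failure probability $\delta/3$. Here $M\le(2en/d)^{2d}$, so these events are $\alpha$-accurate.
\item For each $1\le j\le J$, all $A_{f,f'}$ with $f,f'\in\cN_j\cup\cN_{j-1}$, with failure probability $2^{-j}\delta/3$. Here $M\le4(30\cdot4^j)^{2d}$, so $\ln(24\cdot2^jM/\delta)\le16j(d+\ln(1/\delta))$ and these events are $8\beta\sqrt j$-accurate.
\end{itemize}
Summing~\eqref{eq:link} along the chain $h,h_J,\dots,h_0$ and using~\eqref{eq:lengths}, we get for every $h\in\bar\cH$ that
\[
|Z(h)-Z(h^\star_\cD)|=O\Big(\alpha\sqrt\Delta+\alpha^2+\sum_{j=1}^J\big(\sqrt j\,2^{-j}\beta\sqrt\tau+j\beta^2\big)\Big).
\]
We have $\alpha^2\le\alpha\sqrt\Delta$, and~\eqref{eq:scale} gives $\beta^2\le2^{-j}\beta\sqrt\tau$ in each term of the sum. As $\sum_{j\ge1}j2^{-j}=2$, the total is $O(\alpha\sqrt\Delta+\beta\sqrt\tau)$.
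\end{proof}

Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:hlz}, is now proved.

\section{Lower Bound for Proper Agnostic Learning}
This section is independent of the previous one. We prove Theorem~\ref{thm:lower} with probability $1/2$ in place of $1/16$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor1/(4\tau)\rfloor$ and $\gamma=\sqrt{d\ln(m)/(32\tau n)}$. For large $C$ we have $2^{16}\le m\le n/d$ and $\gamma\le1$. The domain is the grid $[d]\times[m]$ together with one extra point $x_0$. For $v\in[m]^d$, let $h_v$ predict $-1$ exactly on the $d$ points $(i,v_i)$. These hypotheses shatter any column of the grid, and none of them has $d+1$ negative predictions. Their VC-dimension is thus $d$.

All labels are $1$. Let $\cQ$ give mass $(1+\gamma)\tau/d$ to each grid point, and the remaining mass, which is at least $1/2$, to $x_0$. Obtain $\cD_v$ from $\cQ$ by moving mass $\gamma\tau/d$ from each point $(i,v_i)$ to $x_0$. Then
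\[
\er_{\cD_v}(h_w)=\tau+\gamma\tau\cdot|\{i:w_i\ne v_i\}|/d,
\]
so the best error is exactly $\tau$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\[
\KL(\cD_v^n\,\|\,\cQ^n)\le n\left(d\cdot\frac{(\gamma\tau/d)^2}{\tau/d}+\frac{(\gamma\tau)^2}{1/2}\right)\le2n\gamma^2\tau=\frac{d\ln m}{16}.
\]
Draw $\bv$ uniformly from $[m]^d$. Say that a proper learner \emph{succeeds} if its output $h_w$ has $w_i=\bv_i$ for at least $d/2$ indices $i$. Let $p$ be the probability of success when $\bS\sim\cD_\bv^n$, and let $q$ be that probability when $\bS\sim\cQ^n$ independently of $\bv$. A union bound over sets of indices gives $q\le2^dm^{-d/2}\le m^{-d/4}$. The data processing inequality, applied to the indicator of success, gives $p\ln(1/q)-\ln2\le d\ln(m)/16$. Hence $p\le1/4+4\ln(2)/\ln(m)\le1/2$.

For some $v$, the learner therefore fails under $\cD_v$ with probability at least $1/2$. When it fails, its error is at least $\tau+\gamma\tau/2=\tau+\Omega(\sqrt{\tau d\ln(1/\tau)/n})$.
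\end{proof}

\section{Conclusion and Open Problems}
Apart from the additive term, ERM can lose the factor $\sqrt{\ln(1/\tau)}$ only on distributions where a majority of three hypotheses beats the best single one by more than that loss. Outputting three hypotheses rather than one is thus enough to escape Theorem~\ref{thm:lower}. In particular, if $\Maj(\cH)=\cH$, then Algorithm~\ref{alg:main} always returns $h^\star_\bS$, and every ERM satisfies the bound of Theorem~\ref{thm:main}.

We leave two questions. When $\tau=0$, Algorithm~\ref{alg:main} is plain ERM, so its additive term cannot in general be smaller than $d\ln(en/d)/n$. Can the exponent $3/2$ be lowered to $1$? Secondly, the learners of~\cite{mqz,hs} aggregate many predictors. Can~\eqref{eq:minimax} be matched for all $\tau$ by a learner that outputs a majority of only three members of $\cH$, as is possible for $\tau=0$~\cite{rz}?

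\begin{thebibliography}{99}

\bibitem{acsz}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence.
In \emph{FOCS}, pages 1203--1223, 2023.

\bibitem{maj3}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner?
In \emph{COLT}, pages 22--45, 2024.

\bibitem{ahv}
J.~Asilis, M.~M. H{\o}gsgaard, and G.~Velegkas.
On agnostic PAC learning in the small error regime.
arXiv preprint, 2025.

\bibitem{audibert}
J.-Y. Audibert.
Progressive mixture rules are deviation suboptimal.
In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: A survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{helly}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
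Proper learning, Helly number, and an optimal SVM bound.
In \emph{COLT}, pages 582--609, 2020.

\bibitem{bz}
O.~Bousquet and N.~Zhivotovskiy.
Fast classification rates without standard margin assumptions.
\emph{Information and Inference}, 10(4):1389--1421, 2021.

\bibitem{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem{dudley}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{The Annals of Probability}, 6(6):899--929, 1978.

\bibitem{hanneke}
S.~Hanneke.
The optimal sample complexity of PAC learning.
\emph{Journal of Machine Learning Research}, 17(1):1319--1333, 2016.

\bibitem{hlz}
S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy.
Revisiting agnostic PAC learning.
In \emph{FOCS}, 2024. arXiv:2407.19777.

\bibitem{hs}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates.
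arXiv:2609.24260, 2026.

\bibitem{haussler}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.

\bibitem{larsen}
K.~G. Larsen.
Bagging is an optimal PAC learner.
In \emph{COLT}, pages 450--468, 2023.

\bibitem{lls}
Y.~Li, P.~M. Long, and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62:516--527, 2001.

\bibitem{mn}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{The Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem{mqz}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy.
An optimal agnostic PAC algorithm.
arXiv:2608.06363, 2026.

\bibitem{mendelson}
S.~Mendelson.
An unrestricted learning procedure.
\emph{Journal of the ACM}, 66(6), 2019.

\bibitem{rr}
M.~Raginsky and A.~Rakhlin.
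Lower bounds for passive and active learning.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{rz}
D.~Rawal and N.~Zhivotovskiy.
Majority-of-three is optimal.
arXiv:2606.13614, 2026.

\bibitem{sauer}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{simon}
H.~U. Simon.
An almost optimal PAC algorithm.
In \emph{COLT}, pages 1552--1563, 2015.

\bibitem{valiant}
L.~G. Valiant.
A theory of the learnable.
\emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem{vc74}
V.~Vapnik and A.~Chervonenkis.
\emph{Theory of Pattern Recognition}.
Nauka, Moscow, 1974.

\end{thebibliography}
\end{document}
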